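# Technical Note—A Short Proof of the Sampling Bound for Appointment Scheduling

Claude

*Autonomous unpublished manuscript*

We revisit the theorem of Begen, Levi, and Queyranne (2012) on how many independent samples ensure that an empirically optimal appointment schedule is, with probability at least $1-\delta$, within a factor $1+\epsilon$ of optimal. We prove it in about a page from Hoeffding's inequality and two elementary inequalities for the cost of a schedule. The proof uses neither convexity nor subgradients. It assumes only that the cost rates are positive and the job durations have finite means. The resulting sample size is smaller than the original one for all parameter values. For fixed accuracy, confidence, and ratio of largest to smallest cost rate, it grows with the number of jobs as $n^3$ instead of $n^6\log n$.

*Subject classifications:* appointment scheduling; sample average approximation; sample complexity; chaining.

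## 1. Introduction

We give a short proof of the main result of Begen et al. (2012, Theorem 14), a distribution-free bound on the number of samples needed to find a near-optimal appointment schedule. The original proof estimates a subgradient of the expected cost and rests on a complete description of its subdifferential. The proof given here compares the costs of schedules directly.

### 1.1. The Appointment Scheduling Problem

A processor serves jobs $1,\dots,n$ in this order. Their durations form a nonnegative random vector $\mathbf p=(p_1,\dots,p_n)$, whose components have finite means and may be dependent. A *schedule* is a real vector $\mathbf A=(A_1,\dots,A_{n+1})$ with $A_1=0$. Here $A_i$ is the appointment time of job $i$, and $A_{n+1}$ is the planned end of processing. The completion times are

$$C_1=p_1,\qquad C_i=\max\{A_i,C_{i-1}\}+p_i\quad(2\le i\le n).$$

Finishing job $i$ late costs $o_i>0$ per unit of time, and finishing it early costs $u_i>0$. With $x^+=\max\{x,0\}$, the realized and expected costs are

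$$F(\mathbf A\mid\mathbf p)=\sum_{i=1}^n\Big(o_i(C_i-A_{i+1})^++u_i(A_{i+1}-C_i)^+\Big),\qquad F(\mathbf A)=\mathrm E\,F(\mathbf A\mid\mathbf p).$$

We write $o_{\max}=\max_i o_i$ and $u_{\max}=\max_i u_i$. The largest and smallest of all $2n$ rates are denoted by $\mu$ and $\nu$.

### 1.2. The Sampling Bound

The scheduler sees only independent copies $\mathbf p^1,\dots,\mathbf p^N$ of $\mathbf p$ and chooses a minimizer $\hat{\mathbf A}$ of

$$\hat F(\mathbf A)=\frac1N\sum_{k=1}^N F(\mathbf A\mid\mathbf p^k).$$

This is the sample average approximation (SAA). Let $\mathbf A^*$ minimize $F$, and let $0<\epsilon\le1$ and $0<\delta<1$. Theorem 14 of Begen et al. (2012) states that $F(\hat{\mathbf A})\le(1+\epsilon)F(\mathbf A^*)$ with probability at least $1-\delta$ whenever

$$N>\frac{4.5}{\epsilon^2}\left(\frac{n^2(n+1)(14o_{\max}+6u_{\max})}{\nu}\right)^2\ln\frac{2(5n^2+5)}{\delta}.\tag{1}$$

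In that paper the durations are bounded integers. Its analysis also takes the rates to be *$\alpha$-monotone*, meaning that $u_i+\alpha_i$ is nonincreasing in $i$ for some $\alpha_i\in[0,o_i]$. This makes $F$ convex. We need neither assumption.

After discussing earlier work, we state the basic inequalities in §2 and derive the sampling bound in §3. Section 4 concludes. Complete proofs are in the appendix.

### 1.3. Brief Literature Review

Begen and Queyranne (2011) proved discrete convexity of the objective under a condition on the rates, and Begen (2010) computed its subdifferential. Begen et al. (2012) combined that formula with a method that Levi et al. (2007) had developed for inventory problems. In this method, sampling yields a point with a small subgradient, and linear growth of the objective turns this into a relative error bound. We keep their idea of using linear growth. Our inequality (3) is a counterpart, for each realization of $\mathbf p$, of Lemma 9 of Begen et al. (2012), which concerns expected cost.

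Ge et al. (2014) extended the model to piecewise linear costs, simplified its structural analysis through network flows, and also gave a sample bound. The full text of that paper and the electronic companion of Begen et al. (2012) were not available to us. Our comparisons therefore refer to the results and proof outline in the main text of the latter.

The probabilistic ideas used here are known. Lemma 3 is the classical chaining argument of Kolmogorov and Dudley (see Dudley 1967), written out for a cube. Up to the constant, it is a case of the bound for Lipschitz losses on a box in Cheng et al. (2026, Theorem 3.1). Carmon et al. (2023) treat convex Lipschitz losses on norm balls. These results concern additive error on a bounded domain, whereas (1) gives relative error with no bound on the schedules.

Lemma 2 supplies the bounded domain. It adapts the argument that a geometric median cannot lie far from a cluster containing most of the data (Minsker 2015, Hsu and Sabato 2016). In a similar spirit, Charikar et al. (2005) control rare, expensive scenarios in two-stage problems by bounding cost differences between solutions.

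### 1.4. Contributions

1. We prove the sampling bound with Hoeffding's inequality as the only outside result. The convex reformulation, the subdifferential formula, the estimation of the probabilities in that formula, and the passage from small subgradients to near-optimality all become unnecessary. What the proof needs to know about scheduling is contained in Lemma 1.

2. The same proof gives a stronger theorem. For positive rates and durations with finite means, $O\big((n\mu/(\epsilon\nu))^2(n+\ln(1/\delta))\big)$ samples suffice, even if the schedule is restricted to an arbitrary nonempty closed set. The explicit bound is always below (1).

## 2. Preliminaries

Since $A_1=0$, we identify the set of schedules with $\mathbb R^n$. Let $\|\cdot\|$ be the maximum norm, and put $L=2n\mu$. The first lemma says that nearby schedules have similar costs, and that distant schedules cannot both be cheap.

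**Lemma 1.** *For all schedules $\mathbf A,\mathbf B$ and every realization $\mathbf p$,*

$$|F(\mathbf A\mid\mathbf p)-F(\mathbf B\mid\mathbf p)|\le L\|\mathbf A-\mathbf B\|,\tag{2}$$

$$F(\mathbf A\mid\mathbf p)+F(\mathbf B\mid\mathbf p)\ge\nu\|\mathbf A-\mathbf B\|.\tag{3}$$

Fix a nonempty closed set $\mathcal A$ of feasible schedules. Examples are all schedules, all integer schedules, and all schedules with $A_{n+1}$ equal to a given due date. The function $F$ is finite because the durations have finite means. By Lemma 1, both $F$ and $\hat F$ are continuous and tend to infinity with $\|\mathbf A\|$, so they attain their minima on $\mathcal A$. From now on, $\mathbf A^*$ is a fixed minimizer of $F$ on $\mathcal A$.

We use the following form of Hoeffding's inequality (Hoeffding 1963, Theorem 2). If $b,t>0$ and $Y$ is a fixed measurable function with $|Y|\le b$, then

$$\mathrm{Prob}\Big\{\mathrm E\,Y(\mathbf p)-\frac1N\sum_{k=1}^N Y(\mathbf p^k)\ge t\Big\}\le\exp\Big(-\frac{Nt^2}{2b^2}\Big).\tag{4}$$

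## 3. Sampling Analysis

We separate the schedules far from $\mathbf A^*$ from those near it. Given $0<\epsilon\le1$, put

$$r=\frac{4F(\mathbf A^*)}{\nu},\qquad q=\exp\Big(-\frac{N\epsilon^2\nu^2}{128L^2}\Big).$$

The radius $r$ is used only in the analysis. Because it is proportional to the optimal cost, an additive error proportional to $r$ is a relative error. In the next two lemmas we assume $F(\mathbf A^*)>0$; the proof of Theorem 4 covers the other case.

A single application of (4) rules out all far schedules at once.

**Lemma 2 (Far Schedules).** *With probability at least $1-q$, every schedule $\mathbf A$ with $\|\mathbf A-\mathbf A^*\|\ge r$ satisfies $\hat F(\mathbf A)>\hat F(\mathbf A^*)$.*

The remaining schedules lie in a cube. On this cube, the sampling error $\Delta=F-\hat F$ cannot be much larger than it is at the center.

**Lemma 3 (Near Schedules).** *With probability at least $1-\sum_{s\ge1}(2^nq)^s$, every schedule $\mathbf A$ with $\|\mathbf A-\mathbf A^*\|\le r$ satisfies $\Delta(\mathbf A)-\Delta(\mathbf A^*)\le\epsilon F(\mathbf A^*)$.*

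The main result follows from these two lemmas.

**Theorem 4.** *Suppose that the cost rates are positive and the durations have finite means. Let $0<\epsilon\le1$ and $0<\delta<1$. If*

$$N\ge512\Big(\frac{n\mu}{\epsilon\nu}\Big)^2\ln\frac{3\cdot2^n}{\delta},\tag{5}$$

*then, with probability at least $1-\delta$, every minimizer $\hat{\mathbf A}$ of $\hat F$ on $\mathcal A$ satisfies $F(\hat{\mathbf A})\le(1+\epsilon)F(\mathbf A^*)$.*

**Corollary 5.** *Condition (1) implies condition (5). In particular, Theorem 14 of Begen et al. (2012) holds with its original constants.*

**Remark 6.** The proof of Lemma 3 uses successively finer grids. A union bound over a single fine grid would put an extra factor $\ln(1/\epsilon)$ into the sample size, and so would not recover (1) for small $\epsilon$.

## 4. Conclusion

The sampling bound for appointment scheduling follows from two properties of the realized cost: the Lipschitz bound (2) and the growth bound (3). Both hold for all positive cost rates, so the statistical guarantee does not depend on convexity. Computing $\hat{\mathbf A}$ is a separate question. The polynomial-time algorithm of Begen et al. (2012, Theorem 4) assumes $\alpha$-monotone rates and integer durations, and we have not extended it. We also do not claim that the order $n^3$ in (5) is best possible.

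## Appendix. Proofs

**Proof of Lemma 1.** Replace $\mathbf A$ by $\mathbf B$. By induction on $i$, each $C_i$ changes by at most $\|\mathbf A-\mathbf B\|$. Hence $C_i-A_{i+1}$ changes by at most $2\|\mathbf A-\mathbf B\|$, and the cost of job $i$ changes by at most $2\mu\|\mathbf A-\mathbf B\|$. Summing over $i$ gives (2).

The time $\max\{A_{i+1},C_i\}$ equals $A_{i+1}$ plus the delay. It also equals the total processing and idle time so far:

$$A_{i+1}+(C_i-A_{i+1})^+=\sum_{j\le i}p_j+\sum_{j\le i}(A_{j+1}-C_j)^+ .$$

Each positive part here appears in $F(\mathbf A\mid\mathbf p)$ with a rate of at least $\nu$. Therefore

$$\nu\Big|A_{i+1}-\sum_{j\le i}p_j\Big|\le F(\mathbf A\mid\mathbf p)\qquad(1\le i\le n).$$

The same holds for $\mathbf B$, and the triangle inequality gives (3). ∎

**Proof of Lemma 2.** If $\|\mathbf A-\mathbf A^*\|\ge r$, then (2) and (3) give

$$\frac{F(\mathbf A\mid\mathbf p)-F(\mathbf A^*\mid\mathbf p)}{\|\mathbf A-\mathbf A^*\|}\ \ge\ Y(\mathbf p):=\max\Big\{-L,\ \nu-\frac{2F(\mathbf A^*\mid\mathbf p)}{r}\Big\}.$$

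The function $Y$ does not depend on $\mathbf A$, so it suffices that its sample mean be positive. We have $|Y|\le L$ and $\mathrm E\,Y\ge\nu-2F(\mathbf A^*)/r=\nu/2$. By (4), the sample mean fails to be positive with probability at most $\exp(-N\nu^2/(8L^2))\le q$. ∎

**Proof of Lemma 3.** Split the cube $\{\mathbf A:\|\mathbf A-\mathbf A^*\|\le r\}$ into $2^n$ equal closed subcubes, split each of these in the same way, and continue. Level $s\ge1$ has $2^{ns}$ cubes. The center $\mathbf B$ of such a cube is at distance $r2^{-s}$ from the center $\mathbf B'$ of its parent. These centers do not depend on the samples, and they need not be feasible.

Apply (4) to $F(\mathbf B\mid\mathbf p)-F(\mathbf B'\mid\mathbf p)$ with $t=s2^{-s-1}\epsilon F(\mathbf A^*)$. By (2) we may take $b=Lr2^{-s}$, so $t/b=s\epsilon\nu/(8L)$. Thus

$$\Delta(\mathbf B)-\Delta(\mathbf B')\le s2^{-s-1}\epsilon F(\mathbf A^*)\tag{6}$$

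fails with probability at most $q^{s^2}\le q^s$. By the union bound, (6) holds for all cubes at all levels with probability at least $1-\sum_{s\ge1}(2^nq)^s$.

Every $\mathbf A$ in the original cube lies in a nested sequence of cubes, one at each level. Their centers start at $\mathbf A^*$ and converge to $\mathbf A$. Summing (6) along this sequence and using the continuity of $\Delta$ gives

$$\Delta(\mathbf A)-\Delta(\mathbf A^*)\le\epsilon F(\mathbf A^*)\sum_{s\ge1}s2^{-s-1}=\epsilon F(\mathbf A^*).\qquad∎$$

**Proof of Theorem 4.** Every minimizer satisfies $0\le\hat F(\hat{\mathbf A})\le\hat F(\mathbf A^*)$. If $F(\mathbf A^*)=0$, then both values are almost surely zero, and (3) gives $\hat{\mathbf A}=\mathbf A^*$.

Suppose that $F(\mathbf A^*)>0$. Condition (5) says that $2^nq\le\delta/3$. The conclusions of Lemmas 2 and 3 therefore hold together except with probability at most

$$q+\sum_{s\ge1}(\delta/3)^s\le\frac\delta6+\frac\delta2<\delta .$$

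When both hold, Lemma 2 gives $\|\hat{\mathbf A}-\mathbf A^*\|<r$, and Lemma 3 then gives

$$F(\hat{\mathbf A})-F(\mathbf A^*)\le\Delta(\hat{\mathbf A})-\Delta(\mathbf A^*)\le\epsilon F(\mathbf A^*).\qquad∎$$

**Proof of Corollary 5.** Since $n\ge1$ and $14o_{\max}+6u_{\max}\ge6\mu$, the right side of (1) is at least $648\,n^4(\mu/(\epsilon\nu))^2\ln(20/\delta)$. Since $3\cdot2^n/\delta\le(6/\delta)^n$, the right side of (5) is at most $512\,n^3(\mu/(\epsilon\nu))^2\ln(6/\delta)$, which is smaller. ∎
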